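\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{A Short Proof of the Wang--Doan--Chen Bounds on the Price of Anarchy with Stochastic Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Doan and Chen bounded the price of anarchy of non-atomic congestion games with independent random demands in three settings: (a) affine costs and demands of finite variance, (b) polynomial costs and positive demands, and (c) polynomial costs and normal demands. Cost coefficients are nonnegative, and the last two bounds require conditions on the moments of the demands. We obtain all three bounds, under their original hypotheses, from one inequality that is proved by checking the sign of a derivative. In setting (b) the result is also stronger. If the costs have degree at most $m$ and the normalized $m$-th moments of the demands are at most $m+1$, then the price of anarchy is at most the classical deterministic bound times the largest normalized $(m+1)$-th moment. This bound is asymptotically tight.
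\end{abstract}

\section{Introduction}

The price of anarchy (PoA) of \citet{KP} compares the cost of selfish behavior with that of the best coordinated behavior. For non-atomic routing with fixed demands, its worst value is $4/3$ for affine costs \citep{RT02} and $(1-m(m+1)^{-1-1/m})^{-1}$ for polynomials of degree at most $m$ with nonnegative coefficients \citep{R03}. The early proofs rely on convexity of the total cost \citep[see also][]{RT04}. \citet{CSS04,CSS08} found a shorter, geometric method, which combines the variational inequality for the equilibrium with an estimate on each link.

\citet{WDC13} extended the model to random demands, with travelers who minimize their expected costs. They proved three bounds. For affine costs (their Theorem~7), they identify the equilibrium with the optimum of a convex program for a rescaled game. For polynomial costs with positive or normal demands (their Theorems~13 and~15, each combined with their Lemma~12), they develop a stochastic form of Roughgarden's anarchy value. The journal version \citep{WDC14} carries both the convexity method and the geometric method over to this model. These two papers are the closest earlier work.\footnote{Statement numbers and numerical comparisons refer to the 2013 preprint. Our description of the journal version is based on its abstract.} A different equilibrium notion, under which the deterministic bounds survive unchanged, is studied by \citet{CHS}.

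A separate line of research concerns fixed demands and travelers who respond to modified costs, because of altruism \citep{CK}, tolls \citep{BSS} or other biases \citep{MP}. It shows that overestimating congestion can be harmless while the perceived cost stays below the marginal cost. For instance, \citet{SZRZ} prove that, with costs $a_ex^j+b_e$, inflating every $a_e$ by a common factor in $[1,j+1]$ does not increase the true cost of the equilibrium.

In this paper we bring that idea to random demands. Randomness inflates the term of degree $j$ in an expected link cost, by a factor that depends on the link and on the equilibrium. We observe that the hypotheses of \citet{WDC13} always keep this factor in the harmless range. As a result, the only estimate needed on a link is the one in Pigou's two-link network, and a few lines cover all three settings. The scheme of summing link estimates against the variational inequality is that of \citet{CSS04,CSS08}, and the moment estimates are those of \citet{WDC13}. We prove both again, so no earlier result on the PoA is assumed.

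Section~2 recalls the model. Section~3 proves the common bound, specializes it to the three settings and examines tightness. Section~4 compares the argument with the earlier ones, and Section~5 concludes.

\section{Model with stochastic demands}

\subsection{Route choices and link flows}

We use the model of \citet{WDC13}. A finite network has a set $E$ of links and a set $I$ of origin-destination (O-D) pairs. Pair $i$ has a nonempty set $P_i$ of paths and a random demand $D_i$ with mean $d_i>0$. We write
\begin{itemize}
\item[$\theta_i$:] the standard deviation of $D_i/d_i$;
\item[$\overline{\theta},\underline{\theta}$:] the largest and the smallest of the $\theta_i$;
\item[$u_j$:] $\max_{i\in I}\E[(D_i/d_i)^j]$, which Wang et al.\ denote by $\overline{\theta}^{(j)}$;
\item[$n$:] the largest number of O-D pairs having a path through a common link.
\end{itemize}

A \emph{strategy} $\mathbf{p}$ specifies a probability distribution $(p^i_k:k\in P_i)$ for each $i\in I$. It induces on link $e$ the random flow
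\[
V_e=\sum_{i\in I}p^i_eD_i,\qquad\text{where } p^i_e=\sum_{k\in P_i:\,e\in k}p^i_k,
\]
with mean $v_e\ge0$. For a second strategy $\mathbf{q}$, the flow and its mean are denoted by $W_e$ and $w_e$. Throughout the paper the link costs are polynomials of degree at most $m$, where $m\ge1$:
\[
c_e(x)=\sum_{j=0}^m b_{ej}x^j,\qquad b_{ej}\ge0 .
\]
This formula is also used when a flow is negative, as it may be for normal demands, and $0^0=1$.

\subsection{User equilibrium and system optimum}

\begin{defn}
A strategy $\mathbf{p}$ is a \emph{user equilibrium} if $p^i_k>0$ only when $k$ minimizes the expected cost $\sum_{e\in k}\E[c_e(V_e)]$ over $P_i$. It is a \emph{system optimum} if it minimizes
\[
T(\mathbf{p})=\sum_{e\in E}\E[V_ec_e(V_e)]=\sum_{e\in E}\sum_{j=0}^m b_{ej}\,\E[V_e^{j+1}].
\]
\end{defn}

We need only the easy direction of the usual variational characterization.

\begin{prop}\label{prop:vi}
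If $\mathbf{p}$ is a user equilibrium and $\mathbf{q}$ is any strategy, then
\begin{equation}\label{eq:vi}
\sum_{e\in E}(v_e-w_e)\,\E[c_e(V_e)]\le0 .
\end{equation}
\end{prop}
\begin{proof}
The left side equals $\sum_i d_i\sum_{k\in P_i}(p^i_k-q^i_k)\sum_{e\in k}\E[c_e(V_e)]$, and for each $i$ the distribution $(p^i_k)$ is supported on the paths that minimize the innermost sum.
\end{proof}

\section{Price of anarchy}

The PoA of a game is the least $\gamma\ge1$ such that $T(\mathbf{p})\le\gamma\,T(\mathbf{q})$ for every user equilibrium $\mathbf{p}$ and every strategy $\mathbf{q}$. When the optimal cost is positive, this is the worst ratio of an equilibrium cost to the optimal cost. We consider three settings:
\begin{itemize}
\item[(a)] $m=1$, and the demands are independent with finite variances;
\item[(b)] the demands are nonnegative with finite $(m+1)$-th moments, and need not be independent;
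\item[(c)] the demands are independent and normal.
\end{itemize}
The $j$-th moment of a normal variable with mean $1$ and standard deviation $s$ is
\[
g_j(s)=\sum_{0\le r\le j,\ r\text{ even}}\binom{j}{r}(r-1)!!\,s^r,\qquad (-1)!!=1 .
\]
Term by term, this is nondecreasing both in $s\ge0$ and in $j$. Put $\ell_j=1$ in setting (b), and $\ell_j=g_j(\underline{\theta}/\sqrt n)$ in settings (a) and (c). In every setting $\ell_0=\ell_1=u_0=u_1=1$.

\subsection{A common bound}

We start with the moments of a link flow \citep[cf.][Lemmas~6, 8 and~14]{WDC13}.

\begin{lem}\label{lem:moments}
In each of the settings (a)--(c), for $0\le j\le m+1$ we have $1\le\ell_j\le u_j$ and, under any strategy,
\[
\ell_j\,v_e^j\le\E[V_e^j]\le u_j\,v_e^j,\qquad e\in E .
\]
\end{lem}
\begin{proof}
If $v_e=0$, then $V_e=0$. Otherwise $Y=V_e/v_e=\sum_i a_i(D_i/d_i)$ is a convex combination, with at most $n$ nonzero weights $a_i=p^i_ed_i/v_e$. In setting (b), convexity of $x^j$ on $[0,\infty)$ gives
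\[
1\le\E[Y^j]\le\sum_i a_i\,\E[(D_i/d_i)^j]\le u_j .
\]
In settings (a) and (c), $Y$ has variance $s^2=\sum_i a_i^2\theta_i^2$, which lies in $[\underline{\theta}^2/n,\overline{\theta}^2]$ because $1/n\le\sum_i a_i^2\le1$. Moreover, $\E[Y^j]=g_j(s)$ and $u_j=g_j(\overline{\theta})$, in (a) because $j\le2$ and in (c) by normality. The claims follow since $g_j$ is nondecreasing.
\end{proof}

Our bound is expressed through the positive numbers
\[
\varphi_j=\min_{0\le y\le1}\bigl\{\ell_{j+1}\,y^{j+1}+\ell_j\,(1-y)\bigr\}.
\]
This is the optimal cost of routing one unit of flow in Pigou's network of two parallel links, with costs $\ell_{j+1}x^j$ and $\ell_j$.

\begin{thm}\label{thm:main}
In any of the settings (a)--(c), suppose that
\begin{equation}\label{eq:cond}
u_j\le(j+1)\,\ell_{j+1},\qquad j=1,\dots,m .
\end{equation}
Then
\[
\PoA\le\gamma:=\max_{1\le j\le m}\frac{u_{j+1}}{\varphi_j}.
\]
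\end{thm}
\begin{proof}
Since $\varphi_1\le1\le u_2$, we have $\gamma\ge1=u_1/\varphi_0$. Condition \eqref{eq:cond} also holds for $j=0$, so that degree needs no separate treatment.

Let $\mathbf{p}$ be a user equilibrium and $\mathbf{q}$ any strategy. Fix a link, whose index we drop, and a degree $0\le j\le m$. The function
\[
f(x)=\ell_{j+1}\,x^{j+1}+(v-x)\,\E[V^j]
\]
is nondecreasing for $x\ge v$, since there $f'(x)\ge\bigl((j+1)\ell_{j+1}-u_j\bigr)v^j\ge0$. Hence $f(w)\ge f(yv)$, where $y\in[0,1]$ is such that $yv=\min\{v,w\}$. By Lemma~\ref{lem:moments},
\begin{align*}
\E[W^{j+1}]+(v-w)\,\E[V^j]\ \ge\ f(w)\ \ge\ f(yv)
&\ \ge\ \bigl(\ell_{j+1}\,y^{j+1}+\ell_j\,(1-y)\bigr)v^{j+1}\\
&\ \ge\ \varphi_j\,v^{j+1}\ \ge\ \E[V^{j+1}]/\gamma .
\end{align*}
Multiplying by $b_{ej}$ and summing over all links and degrees, we get
\[
T(\mathbf{q})+\sum_{e\in E}(v_e-w_e)\,\E[c_e(V_e)]\ \ge\ T(\mathbf{p})/\gamma .
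\]
The sum on the left is nonpositive by \eqref{eq:vi}.
\end{proof}

It remains to check \eqref{eq:cond} under the hypotheses of Wang et al.\ and to write $\gamma$ in their form. For $j\ge1$, define the increasing function
\[
\psi_j(x)=\frac{j\,x}{j+1}\left(\frac{x}{(j+1)\,\ell_{j+1}}\right)^{1/j},\qquad x\ge0 .
\]
The convex function of $y$ that defines $\varphi_j$ is stationary at $y=\bigl(\ell_j/((j+1)\ell_{j+1})\bigr)^{1/j}\in(0,1)$. Therefore, for $1\le j\le m$,
\begin{equation}\label{eq:phi}
\varphi_j=\ell_j-\psi_j(\ell_j)\ \ge\ \ell_j-\psi_j(u_j).
\end{equation}

\subsection{Affine cost functions}

The following is Theorem~7 of \citet{WDC13}.

\begin{thm}\label{thm:affine}
In setting (a),
\[
\PoA\le\frac{4(1+\overline{\theta}^2)(n+\underline{\theta}^2)}{3n+4\underline{\theta}^2}.
\]
\end{thm}
\begin{proof}
Here $u_2=1+\overline{\theta}^2$ and $\ell_2=1+\underline{\theta}^2/n$. Condition \eqref{eq:cond} reads $1\le2\ell_2$, and \eqref{eq:phi} gives $\varphi_1=1-1/(4\ell_2)$. The stated bound is $u_2/\varphi_1$.
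\end{proof}

\subsection{Polynomial cost functions and nonnegative demands}

\begin{thm}\label{thm:positive}
In setting (b), if $u_m\le m+1$, then
\begin{equation}\label{eq:new}
\PoA\le\frac{u_{m+1}}{1-m(m+1)^{-1-1/m}} .
\end{equation}
In particular, if $u_m<(m+1)\,m^{-m/(m+1)}$, then
\begin{equation}\label{eq:old}
\PoA\le\frac{u_{m+1}}{1-\psi_m(u_m)} .
\end{equation}
\end{thm}
\begin{proof}
For $1\le j\le m$, the inequalities of Jensen and Bernoulli give $u_j\le u_m^{j/m}\le(1+m)^{j/m}\le1+j$, which is \eqref{eq:cond}. Similarly $u_{j+1}\le u_{m+1}^{(j+1)/(m+1)}\le u_{m+1}$, and $\varphi_j\ge\varphi_m$ because $y^{j+1}\ge y^{m+1}$ on $[0,1]$. Thus $\gamma=u_{m+1}/\varphi_m$. Since $\psi_m(x)=m\,(x/(m+1))^{1+1/m}$, the equality in \eqref{eq:phi} gives \eqref{eq:new}.

The second hypothesis says that $\psi_m(u_m)<1$, and it implies $u_m\le m+1$. So the inequality in \eqref{eq:phi} gives \eqref{eq:old}.
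\end{proof}

\noindent\textbf{Remark.} Theorem~13 of \citet{WDC13} has the second hypothesis. Its bound is a maximum over the degrees $j\le m$, whose term for $j=m$ is the right side of \eqref{eq:old}. Hence Theorem~\ref{thm:positive} implies that bound.

\subsection{Polynomial cost functions and normal demands}

The next statement has the hypothesis and the bound of Theorem~15 of \citet{WDC13}. Their maximum also includes a term for $j=0$, which equals $1$ and is not needed.

\begin{thm}\label{thm:normal}
In setting (c), if $\psi_j(u_j)<\ell_j$ for $j=1,\dots,m$, then
\[
\PoA\le\max_{1\le j\le m}\frac{u_{j+1}}{\ell_j-\psi_j(u_j)} .
\]
\end{thm}
\begin{proof}
We have $\psi_j(u_j)<\ell_j\le j\,\ell_{j+1}=\psi_j\bigl((j+1)\ell_{j+1}\bigr)$. As $\psi_j$ is increasing, \eqref{eq:cond} holds. Now apply Theorem~\ref{thm:main} and \eqref{eq:phi}.
\end{proof}

This completes the proof of the three bounds. The following example, a version of the two-link examples of Wang et al.\ with many O-D pairs, concerns only their tightness.

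\begin{eg}
Join $n$ origins by links of zero cost to a common node. Join that node to a common destination by $n$ links of cost $x^m$ and one link of constant cost $u_m$. The demands are independent copies of a positive bounded variable $X$ with mean $1$, and $\bar X_n$ is their average.

Sending pair $i$ along the $i$-th link of cost $x^m$ is a user equilibrium, because every path then has expected cost $u_m$. Its total cost is $n\,u_{m+1}$. Alternatively, every pair may choose each of these $n$ links with probability $y/n$, and the constant link with probability $1-y$. Hence
\begin{equation}\label{eq:lower}
\PoA\ \ge\ u_{m+1}\Big/\min_{0\le y\le1}\bigl\{\E[\bar X_n^{m+1}]\,y^{m+1}+u_m(1-y)\bigr\}.
\end{equation}
For $m=1$ the minimum is $\varphi_1$. So Theorem~\ref{thm:affine} is tight for every $n$ when $\overline{\theta}=\underline{\theta}$.

For general $m$, fix $\Theta\ge1$ and take $X=1+K(B-\varepsilon)$, where $B$ is a Bernoulli variable with mean $\varepsilon=(\Theta-1)/K^{m+1}$. For large $K$ this variable is positive. Its $r$-th central moment is
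\[
K^r\varepsilon(1-\varepsilon)^r+(1-\varepsilon)(-K\varepsilon)^r .
\]
As $K\to\infty$, this tends to $0$ for $1\le r\le m$ and to $\Theta-1$ for $r=m+1$. Thus $u_m\to1$ and $u_{m+1}\to\Theta$. For fixed $K$, the law of large numbers and bounded convergence give $\E[\bar X_n^{m+1}]\to1$ as $n\to\infty$. Letting first $n$ and then $K$ grow, we see that the right sides of \eqref{eq:new} and \eqref{eq:lower} have the same limit. So \eqref{eq:new} is asymptotically tight for every $m$ and every limiting value $\Theta$ of $u_{m+1}$.
\end{eg}

\section{Discussion}

The simplification comes from keeping the product $(v-w)\,\E[V^j]$ in one piece. In their Lemma~9, \citet{WDC13} estimate $v\,\E[V^j]$ from below and $w\,\E[V^j]$ from above, so that the same moment is replaced once by $\ell_jv^j$ and once by $u_jv^j$. After such a step, whether one continues by convexity or by the geometric method, one has to bound
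\[
\min_{y\ge0}\bigl\{\ell_{j+1}\,y^{j+1}+\ell_j-u_j\,y\bigr\}=\ell_j-\psi_j(u_j).
\]
This is the denominator of their polynomial bounds, and their side conditions serve to make it positive. In the proof of Theorem~\ref{thm:main}, the upper estimate of $\E[V^j]$ is used only to rule out $w>v$ as a worst case. For $w\le v$ the lower estimate suffices, and the denominator $\varphi_j$ is automatically positive.

Several constructions then become unnecessary. For affine costs we use no rescaled game and no auxiliary convex program. For polynomial costs we use no bounding functions for the expected costs, no implicitly defined scaling of the equilibrium flow, no anarchy value and no subdivision of links. Convexity of $x^j$ replaces the multinomial expansion and the covariance inequality in the moment estimate, which is why setting (b) does not require independence. When $m=1$, expected link costs are not inflated at all, and our proof amounts to the classical variational argument together with a bound on the variance.

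The shorter proof also gives better constants. Where both apply, \eqref{eq:new} is strictly smaller than \eqref{eq:old} if $m\ge2$ and some demand is not deterministic. For $m=2,3,4$, it allows $u_m$ up to $3$, $4$ and $5$, against approximately $1.89$, $1.75$ and $1.65$ for \eqref{eq:old}. As an illustration, take $m=4$ and demands uniform on $[1,3]$, so that $u_4=121/80$ and $u_5=91/48$. Then \eqref{eq:old} gives about $18.5$, while \eqref{eq:new} gives about $4.08$.

\section{Conclusions}

We have derived the three bounds of \citet{WDC13} from one estimate on a single link and a single monomial. The estimate needs only two-sided bounds on the moments of the link flows and condition \eqref{eq:cond}, which follows from each of the original hypotheses. For nonnegative demands with $u_m\le m+1$, randomness multiplies the deterministic worst-case bound by at most $u_{m+1}$, and this factor cannot be reduced in general.

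We have not determined the worst-case PoA when \eqref{eq:cond} fails. Nor do we claim that Theorem~\ref{thm:main} is tight for normal demands when both $m$ and $n$ exceed $1$.

\end{document}
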